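# Newton-Raphson iteration counts for log-linear models of fixed dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Newton-Raphson algorithm with line searches is studied, in exact arithmetic, for log-linear likelihoods with a unique maximum, $p$ parameters, $n$ cells, and data and starting values of $B$-bit size. The searches may be exact or may obey the rule of Haberman, Wolfe, or Goldstein with fixed constants. For Poisson models, accuracy $\epsilon$ is reached within $\{n[B+\log(1/\epsilon)]\}^{O(p)}$ iterations. The same bound holds for multinomial response models if the initial log likelihood is within $n$ of its maximum, as in ungrouped logistic regression started at zero without offsets. Poisson and logit examples with offsets show that exact searches can require $[n/(3p)]^{p/2}$ iterations when $B$ is polynomial in $n$. The worst-case count is therefore polynomial for each fixed $p$, with degree of order $p$.

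*Keywords:* Newton-Raphson algorithm, line search, log-linear model, logistic regression, Kullback-Leibler divergence

## Introduction

Estimates for log-linear and logit models are usually computed by the iteration

$$\mathbf y_{t+1}=\mathbf y_t+\alpha_t\mathbf s_t,\qquad \mathbf s_t=[-\nabla^2f(\mathbf y_t)]^{-1}\nabla f(\mathbf y_t),\tag{1}$$

where $f$ is the log likelihood on $R^p$ and a line search supplies $\alpha_t>0$. Haberman (1974, n.d.) gives a simple acceptance rule for imperfect searches, together with convergence results and limiting rates. A limiting rate does not say how many iterations are needed to get near the maximum. That number is the subject of this paper.

Strict concavity alone does not even ensure convergence (Jarre & Toint, 2016), and the usual bounds for exact searches depend on global bounds for the Hessian (Shea & Schmidt, 2024). For logit and Poisson likelihoods, the third derivative is controlled by the second (Bach, 2010; Sun & Tran-Dinh, 2019). If the linear predictors vary by at most $D$ on the initial level set, this property yields a bound of $e^{O(D)}\log(1/\epsilon)$ iterations for relative accuracy $\epsilon$ (Karimireddy et al., 2018). Trust regions or regularization reduce the dependence on the diameter of the level set to a linear one, and acceleration reduces it to the power $2/3$ (Doikov, 2023; Karimireddy et al., 2018).

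None of these bounds is polynomial in the length of the data, for $D$ can have order $2^B$ with $B$-bit covariates even if $p=1$. Interior-point methods have polynomial bounds (Nesterov & Nemirovskii, 1994), but they are different algorithms. Moreover, Karimireddy et al. (2018) show that, for $p=2$, one exact search in Equation 1 can remove an arbitrarily small fraction of the error. A good bound must thus come from the study of many iterations together.

Theorem 1, in section Line Searches, shows that Equation 1 needs only polynomially many iterations when $p$ is fixed. It assumes a unique maximum and the size conditions of section Log-Linear Likelihoods. For multinomial models, the bound also involves the initial error. The proof, in section The Upper Bound, uses a Kullback-Leibler divergence to show that a run of short steps cannot quickly return to similar fitted values. In section A Lower Bound, examples with offsets show that the degree of the polynomial must grow linearly in $p$. All results count iterations in exact arithmetic.

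## Log-Linear Likelihoods

Cell $k$, $1\le k\le n$, has covariate vector $\mathbf a_k$, offset $o_k$, and linear predictor $u_k=o_k+\mathbf a_k'\mathbf y$. Let $\mathbf c$ be the sufficient statistic. In a *Poisson model*,

$$f(\mathbf y)=\mathbf c'\mathbf y-\sum_ke^{u_k},\qquad m_k(\mathbf y)=e^{u_k}.$$

In a *multinomial model*, the cells are partitioned into strata $I$, and

$$f(\mathbf y)=\mathbf c'\mathbf y-\sum_I\log\sum_{k\in I}e^{u_k},\qquad m_k(\mathbf y)=\frac{e^{u_k}}{\sum_{j\in I}e^{u_j}},\quad k\in I.$$

The second form covers binary, multinomial, and conditional logit models, with one stratum per observation. It also covers the Cox partial likelihood, with one stratum per failure.

Throughout, $f$ has a unique maximizer $\mathbf x$. Then $\mathbf H=-\nabla^2f$ is positive-definite everywhere, and $n\ge p$. Any starting value can be absorbed in the offsets, so let $\mathbf y_0=\mathbf 0$.

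The model has *size* $B\ge2$ if the following conditions hold.

- The elements of $\mathbf c$ and of the $\mathbf a_k$ are integers of absolute value at most $2^B$.
- The real offsets satisfy $|o_k|\le2^B$.
- In the Poisson case, the initial fitted values $e^{o_k}$ do not exceed $2^B$.

Rational covariates become integers when $\mathbf y$ is rescaled, and rescaling does not affect the algorithm.

Let $G=0$ in the Poisson case and $G=f(\mathbf x)-f(\mathbf 0)$ in the multinomial case. For a likelihood with one response per stratum and no offsets, $f\le0$, so that $G\le\sum_I\log|I|\le n$.

Two identities are used repeatedly. For a vector $\mathbf v$, let $d_k(\mathbf v)=\mathbf a_k'\mathbf v$ in the Poisson case, and let $d_k(\mathbf v)=\mathbf a_k'\mathbf v-\sum_{j\in I}m_j\mathbf a_j'\mathbf v$, $k\in I$, in the multinomial case. Then

$$\mathbf v'\mathbf H\mathbf w=\sum_km_kd_k(\mathbf v)d_k(\mathbf w).\tag{2}$$

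In the multinomial case, the sum is unchanged if a constant is added to $d_k(\mathbf w)$ within each stratum. In addition,

$$\begin{aligned}K(\mathbf y,\mathbf z)&=f(\mathbf y)+(\mathbf z-\mathbf y)'\nabla f(\mathbf y)-f(\mathbf z)\\&=\sum_k\Big[m_k(\mathbf y)\log\frac{m_k(\mathbf y)}{m_k(\mathbf z)}-m_k(\mathbf y)+m_k(\mathbf z)\Big]\end{aligned}\tag{3}$$

is the Kullback-Leibler divergence. Each term of this sum is nonnegative.

## Line Searches

Let $\varphi_t(a)=f(\mathbf y_t+a\mathbf s_t)-f(\mathbf y_t)$, and let $\lambda_t^2=\varphi_t'(0)=\mathbf s_t'\mathbf H(\mathbf y_t)\mathbf s_t$. For $0<\eta\le1$, a search is *$\eta$-acceptable* if

$$\varphi_t'(\alpha_t)\le(1-\eta)\lambda_t^2,\qquad\varphi_t(\alpha_t)\ge\eta\max_{0\le a\le\alpha_t}\varphi_t(a).\tag{4}$$

An exact search is 1-acceptable. The rule of Haberman (n.d.) is

$$\varphi_t(\alpha_t)\ge\gamma_1\alpha_t|\varphi_t'(\alpha_t)|,\qquad\gamma_1>1.\tag{5}$$

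Concavity gives $\varphi_t(\alpha_t)\le\alpha_t\lambda_t^2$, and it gives $\varphi_t(a)\le\varphi_t(\alpha_t)+\alpha_t|\varphi_t'(\alpha_t)|$ for $0\le a\le\alpha_t$. Thus Equation 5 implies Equation 4 with $\eta=\min(1/2,1-1/\gamma_1)$.

The conditions of Wolfe (1969, 1971), with increase constant $c_1$ and curvature constant $c_2$, give $\eta=\min(c_1,1-c_2)$. The rule $c\le\varphi_t(\alpha_t)/(\alpha_t\lambda_t^2)\le1-c$ of Goldstein (1965) gives $\eta=c$.

The direction is always that of Equation 1. Haberman (n.d.) substitutes the gradient when an angle test fails. For a given model, this substitution never occurs if the constant in the test is small enough.

**Theorem 1.** *Let a Poisson or multinomial model have size $B$ and a unique maximizer, and let every search be $\eta$-acceptable. For $0<\epsilon\le1$, let*

$$\Lambda=p(B+\log n)+\log\frac1{\epsilon\eta}.$$

*There is an absolute constant $C$ such that $f(\mathbf x)-f(\mathbf y_t)\le\epsilon$ whenever*

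$$t\ge\eta^{-2}(1+G)(n\Lambda)^{Cp}.$$

## The Upper Bound

All implied constants are absolute. By Equation 4, the iterates lie in $S=\{\mathbf y:f(\mathbf y)\ge f(\mathbf 0)\}$. Call $t$ *unfinished* if $f(\mathbf x)-f(\mathbf y_t)>\epsilon$. Write $A_t=\alpha_t\lambda_t^2$.

Within an iteration, write $m_k=m_k(\mathbf y_t)$ and $d_k=d_k(\mathbf s_t)$. Then

$$\sum_km_kd_k^2=\lambda_t^2,\qquad m_k(\mathbf y_{t+1})=m_k\exp(\alpha_td_k-\omega_k).\tag{6}$$

Here $\omega_k=0$ in the Poisson case. In the multinomial case, $\omega_k$ is the contribution of the stratum of $k$ to $K(\mathbf y_t,\mathbf y_{t+1})=A_t-\varphi_t(\alpha_t)$. Therefore $0\le\omega_k\le A_t$.

### A Single Iteration

**Lemma 1.** *(a) The gain satisfies*

$$\varphi_t(\alpha_t)\ge\frac\eta{16}\min(A_t,\lambda_t^2,1),$$

*and the 1 may be omitted in the Poisson case.*

*(b) Let $\alpha_t\le\eta/4$, and in the multinomial case let $A_t\le1$. Then $K(\mathbf y_{t+1},\mathbf y_t)\ge\eta A_t/8$.*

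*Proof.* Let $\phi(z)=e^z-1-z$. Then $\phi(z)\le2z^2$ for $z\le3$, and $\phi(2z)\ge e^z\phi(z)\ge20\phi(z)$ for $z\ge3$. Let

$$E(a)=\sum_km_k\phi(ad_k),\qquad K(a)=a\lambda_t^2-\varphi_t(a).$$

In the Poisson case, $K(a)=E(a)$. In the multinomial case, $K(a)=\sum_I\log[1+E_I(a)]$, where $E_I$ is the part of $E$ from stratum $I$. Thus $K(a)\le E(a)$, and $E(a)\le2K(a)$ if $K(a)\le1$.

For (a), let $a=\min(\alpha_t,1,\lambda_t^{-2})/8$, with the last entry omitted in the Poisson case. Concavity gives $\varphi_t(2a)\ge0$. Hence $K(2a)\le2a\lambda_t^2$ and $E(2a)\le4a\lambda_t^2$. It follows that

$$K(a)\le2a^2\lambda_t^2+E(2a)/20\le a\lambda_t^2/2.$$

Thus $\varphi_t(a)\ge a\lambda_t^2/2$, and Equation 4 gives (a).

For (b), let $K_1=K(\mathbf y_t,\mathbf y_{t+1})$ and $K_2=K(\mathbf y_{t+1},\mathbf y_t)$. By Equations 3 and 4,

$$K_1+K_2=\alpha_t[\lambda_t^2-\varphi_t'(\alpha_t)]\ge\eta A_t.$$

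If $\alpha_td_k>3$, then $\log m_k$ rises by at least 2, because $\omega_k\le1$. The term of $K_2$ for cell $k$ is then at least $m_k(\mathbf y_{t+1})\ge m_k\phi(\alpha_td_k)/3$. Therefore $K_1\le E(\alpha_t)\le2\alpha_tA_t+3K_2$, so that $4K_2\ge\eta A_t/2$. $\square$

### Consequences of the Size Condition

The next proof uses the following result of Ben-Tal and Teboulle (1990). For a design matrix of full column rank and any positive weights, the weighted least squares solution is a convex combination of the solutions of the nonsingular square subsystems.

**Lemma 2.** *On $S$, the quantities $|\mathbf y|$, $m_k$, $|\log m_k|$, and $f(\mathbf x)-f(\mathbf y)$ are at most $e^{O(\Lambda)}$. If $t$ is unfinished, then $\lambda_t^2$, $A_t$, and $\varphi_t(\alpha_t)$ are at least $e^{-O(\Lambda)}$.*

*Proof.* In the Poisson case, let $\mathcal A$ consist of $-\mathbf c$ and the $\mathbf a_k$. In the multinomial case, let $\mathcal A$ consist of the vectors $\sum_I\mathbf a_{k(I)}-\mathbf c$, where $k(I)\in I$.

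If $\mathbf a'\mathbf v\le0$ for all $\mathbf a$ in $\mathcal A$, then $f$ is nondecreasing in the direction $\mathbf v$, so that $\mathbf v=\mathbf 0$. The polyhedron defined by $\mathbf a'\mathbf v\le1$, $\mathbf a\in\mathcal A$, is therefore bounded. By Cramer's rule, its vertices have norm at most $\Xi=e^{O(\Lambda)}$. Hence $\max_{\mathcal A}\mathbf a'\mathbf y\ge|\mathbf y|/\Xi$.

In the multinomial case, it follows that $f(\mathbf y)\le n2^B-|\mathbf y|/\Xi$. In the Poisson case,

$$f(\mathbf y)\le\max\{-|\mathbf y|/\Xi,\ |\mathbf c||\mathbf y|-\exp(|\mathbf y|/\Xi-2^B)\}.$$

Because $|f(\mathbf 0)|\le e^{O(\Lambda)}$, the bound on $|\mathbf y|$ follows. The other upper bounds then follow from the definitions and, in the Poisson case, from $\sum_km_k\le\mathbf c'\mathbf y-f(\mathbf 0)$.

If $t$ is unfinished and $\mathbf v=\mathbf x-\mathbf y_t$, then

$$\epsilon<\mathbf v'\nabla f(\mathbf y_t)\le\lambda_t(\mathbf v'\mathbf H\mathbf v)^{1/2}\le\lambda_te^{O(\Lambda)}.$$

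This inequality gives the bound on $\lambda_t^2$.

Next, there are an integer matrix $\mathbf D$, a positive diagonal matrix $\mathbf W$, an integer vector $\mathbf c_0$, and a vector $\mathbf z$ with elements in $[-n,n]$ such that

$$\mathbf H=\mathbf D'\mathbf W\mathbf D,\qquad\nabla f=\mathbf c_0+\mathbf D'\mathbf W\mathbf z.$$

In the Poisson case, the rows of $\mathbf D$ are the $\mathbf a_k'$, the weights are the $m_k$, and $\mathbf c_0=\mathbf c$. In the multinomial case, the rows are the differences $(\mathbf a_j-\mathbf a_k)'$ within strata, and the weights are $m_jm_k$. Here $\mathbf c_0=\mathbf c-\sum_I\mathbf a_{j(I)}$, where $j(I)$ is a cell of $I$ with $m_{j(I)}\ge1/n$.

The least squares result and Cramer's rule give $|\mathbf H^{-1}\mathbf D'\mathbf W\mathbf z|\le e^{O(\Lambda)}$. Now append the row $\mathbf c_0'$ with weight 1 and response 1, and give all other rows response 0. The solution is $\mathbf H^{-1}\mathbf c_0/(1+\mathbf c_0'\mathbf H^{-1}\mathbf c_0)$, so its norm is also at most $e^{O(\Lambda)}$. Because $\mathbf c_0'\mathbf H^{-1}\mathbf c_0\le2\lambda_t^2+2\mathbf z'\mathbf W\mathbf z$,

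$$|\mathbf s_t|\le e^{O(\Lambda)}(1+\lambda_t^2).$$

If $\alpha_t\max_k|\mathbf a_k'\mathbf s_t|\le1/4$, then no weight grows by more than a factor $e$ during the step. Equation 4 then gives $\eta\lambda_t^2\le e\alpha_t\lambda_t^2$. Whether or not this case occurs, $\alpha_t\ge e^{-O(\Lambda)}/(1+\lambda_t^2)$. The bound on $A_t$ follows, and Lemma 1 gives the bound on the gain. $\square$

### Regions of Similar Fitted Values

Let $R=e^{O(\Lambda)}\ge1$ bound all differences $|\log m_k(\mathbf y)-\log m_k(\mathbf z)|$ on $S$. For large absolute constants $C_0$ and $C_1$, let

$$\Gamma=\lceil C_1\Lambda\rceil,\qquad N=(7n^2\Gamma)^p,\qquad\delta=\frac\eta{C_0nN^3}.$$

The constant $C_0$ is determined in Lemma 3, independently of $C_1$. Because $\log N=O(\Lambda\log C_1)$, Lemma 2 permits a choice of $C_1$ such that $ne^{-\Gamma}\le1$, $m_k\le e^\Gamma$ on $S$, and

$$e^{-\Gamma}R^2\le\delta\min(A_t,\lambda_t^2)\quad\text{for unfinished }t.\tag{7}$$

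For integers $i$ with $|i|\le\Gamma$, consider the affine functions $u_k-i$ in the Poisson case. In the multinomial case, consider instead $u_j-u_k-i$ for $j$ and $k$ in a common stratum. A *region* consists of all points of $S$ at which these functions have a given pattern of signs. Since $h$ affine functions on $R^p$ have at most $(2h+1)^p$ sign patterns, there are at most $N$ regions.

If $\mathbf y$ and $\mathbf z$ lie in one region, then each cell satisfies

$$|\log m_k(\mathbf y)-\log m_k(\mathbf z)|\le3\quad\text{or}\quad\max[m_k(\mathbf y),m_k(\mathbf z)]\le e^{-\Gamma}.\tag{8}$$

The Poisson case is immediate. In a stratum, the same cell $j$ has the largest predictor at both points. Each $u_k-u_j$ either changes by at most 1 or is below $-\Gamma$ at both points. The two values of $\sum_{k\in I}e^{u_k-u_j}$ thus have ratio at most $e+1$, and Equation 8 follows.

Let $t$ be unfinished, let $\mathbf z$ be in the region of $\mathbf y_t$, and let $b^2=(\mathbf z-\mathbf y_t)'\mathbf H(\mathbf y_t)(\mathbf z-\mathbf y_t)$. A variance does not exceed a second moment, and $\phi(z)\ge z^2/5$ for $|z|\le3$. Equations 2, 3, 7, and 8 therefore give

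$$b^2\le\sum_km_k\log^2\frac{m_k(\mathbf z)}{m_k}\le5K(\mathbf y_t,\mathbf z)+\lambda_t^2.$$

Consequently,

$$f(\mathbf z)-f(\mathbf y_t)\le\lambda_tb-(b^2-\lambda_t^2)/5\le2\lambda_t^2.\tag{9}$$

### Runs of Short Steps

Call step $t$ *short* if $\alpha_t\le\delta$ and, in the multinomial case, $A_t\le\delta$. The following lemma is the central part of the argument.

**Lemma 3.** *There are no $N$ consecutive steps that are all unfinished and short.*

*Proof.* Suppose otherwise. Then two iterates $\mathbf y_{t_0}$ and $\mathbf y_{t_1}$ lie in one region, where $0<t_1-t_0\le N$ and the steps between them are unfinished and short. Let $A=A_\tau$ be the largest $A_t$ for $t_0\le t<t_1$. Let

$$\beta=\delta A,\qquad\beta_1=400N^2\beta,\qquad m_{kt}=m_k(\mathbf y_t),\qquad\ell_{kt}=\log(m_{kt}/m_{k\tau}).$$

In each of these steps, $m_{kt}(\alpha_td_k)^2\le\beta$ and $\omega_k\le\min(\delta,\beta^{1/2})$. In addition, $m_{kt}\le1$ if $\omega_k>0$. By Equation 6, $m_{kt}^{1/2}$ falls by at most $\beta^{1/2}$ in one step.

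Let $\bar m_k$ be the maximum of $m_{kt}$ for $t_0\le t\le t_1$. Call cell $k$ *heavy* if $\bar m_k>\beta_1$ and *light* otherwise. For a heavy cell, $m_{kt_1}^{1/2}\ge0.95\bar m_k^{1/2}$, and $m_{kt_1}>e^{-\Gamma}$ by Equation 7. Equation 8 gives $m_{kt_0}^{1/2}\ge0.21\bar m_k^{1/2}$. Hence $m_{kt}\ge\bar m_k/40$ throughout the run. Equation 6 now gives

$$\bar m_k^{1/2}|\ell_{kt}|=O(N\beta^{1/2})\quad\text{for heavy }k.\tag{10}$$

Define

$$\Psi_t=\sum_{k\text{ light}}m_{kt}\max(\ell_{kt},0).$$

By Equation 10, each heavy cell contributes $O(\beta_1)$ to $K(\mathbf y_t,\mathbf y_\tau)$. The contribution of a light cell differs from its term in $\Psi_t$ by $O(\beta_1)$. Thus

$$K(\mathbf y_t,\mathbf y_\tau)=\Psi_t+O(n\beta_1).\tag{11}$$

By Lemma 1(b), $\Psi_{\tau+1}\ge\eta A/8-O(n\beta_1)$.

It is next shown that $\Psi_t$ can hardly decrease. Equations 1, 2, and 3 give the identity

$$\sum_km_{kt}\alpha_td_k\ell_{kt}=\alpha_t(\mathbf y_t-\mathbf y_\tau)'\nabla f(\mathbf y_t)=\alpha_t[f(\mathbf y_t)-f(\mathbf y_\tau)-K(\mathbf y_t,\mathbf y_\tau)].$$

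On the right, $\alpha_t|f(\mathbf y_t)-f(\mathbf y_\tau)|\le\delta NA\le\beta_1$. On the left, each heavy term is $O(\beta_1)$ by Equation 10. So is each light term with $\ell_{kt}\le0$, because then $m_{kt}^{1/2}|\ell_{kt}|\le m_{k\tau}^{1/2}$. If $P$ is the set of light cells with $\ell_{kt}>0$, then Equation 11 yields

$$\sum_{k\in P}m_{kt}\alpha_td_k\ell_{kt}\ge-\delta\Psi_t-O(n\beta_1).$$

The function $m\mapsto m\max[\log(m/m_{k\tau}),0]$ is convex and nondecreasing, and $m_{k,t+1}\ge m_{kt}(1+\alpha_td_k-\omega_k)$. Therefore

$$\begin{aligned}\Psi_{t+1}&\ge\Psi_t+\sum_{k\in P}(\ell_{kt}+1)m_{kt}(\alpha_td_k-\omega_k)\\&\ge(1-2\delta)\Psi_t-O(n\beta_1).\end{aligned}\tag{12}$$

Because the two ends of the run share a region, Equations 7 and 8 also give

$$\Psi_{t_0}\ge e^{-3}\Psi_{t_1}-O(n\beta_1).\tag{13}$$

Apply Equation 12 from $\tau+1$ to $t_1$, then Equation 13, and then Equation 12 from $t_0$ to $\tau$. Since $(1-2\delta)^N\ge1/2$,

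$$0=\Psi_\tau\ge\frac{\eta A}{16e^3}-O(nN\beta_1)=\eta A\Big[\frac1{16e^3}-O(1/C_0)\Big].$$

This inequality is false if $C_0$ is large enough. $\square$

### Proof of Theorem 1

Consider any finite initial sequence of unfinished steps. By Lemma 1(a), a step that is not short either gains at least $\eta\delta\lambda_t^2/16$ or, in the multinomial case, gains at least $\eta\delta/16$. There are at most $16G/(\eta\delta)$ steps of the second kind.

To count the first kind, fix a region, and let $f^*$ be the value of $f$ at the last iterate of the sequence in that region. By Equation 9, a step of the first kind from the region reduces $f^*-f(\mathbf y_t)$ by at least the fraction $\eta\delta/32$. Before the last visit, this difference lies between $e^{-O(\Lambda)}$ and $e^{O(\Lambda)}$ by Lemma 2. The region thus accounts for $O(\Lambda/(\eta\delta))$ such steps.

By Lemma 3, the length of the sequence is

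$$O\Big(\frac{N(N\Lambda+G)}{\eta\delta}\Big)=O\big(\eta^{-2}nN^4(N\Lambda+G)\big).$$

The definition of $N$ completes the proof. $\square$

## A Lower Bound

Apart from a constant factor, the exponent in Theorem 1 cannot be reduced.

**Theorem 2.** *Let $L\ge1$ and $v\ge2$ be integers, let $p=2L$, and let $n=(4v+1)L$. For some $B=O(p^2n\log n)$, the following models exist. Each has offsets, size $B$, and a unique maximizer.*

*(a) A Poisson model with $n$ cells and nonnegative integer counts for which exact searches give $f(\mathbf x)-f(\mathbf y_t)>1$ for all $t\le v^L$.*

*(b) A binary logit model with $n+1$ observations and $G\le1$ for which exact searches give $f(\mathbf x)-f(\mathbf y_t)>2^{-B}$ for all $t\le v^L$.*

Here $v^L\ge[n/(3p)]^{p/2}$. If $\epsilon=2^{-B}$, then $n\Lambda\le n^{O(1)}$. For $n\ge9p^2$, the number of iterations is therefore at least $(n\Lambda)^{cp}$ for an absolute $c>0$.

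The construction makes the iterates follow edges of a deformed product of polygons. Such polytopes were used for the simplex algorithm by Klee and Minty (1972) and by Amenta and Ziegler (1999). The added difficulty is that the fitted values determine which edge is taken, so they must be restored whenever a polygon is reused.

### The Polytope

For a large absolute integer $C_2$, let

$$J=4v-1,\quad M=(C_2v)^{2L},\quad r=M^4,\quad\rho_l=M^{5l},\quad Q_l=\rho_L^{(J+4)(L-l)}.$$

The symbol $o$ refers to $C_2\to\infty$, uniformly in $v$ and $L$. The relation $a\asymp b$ means that $a/b$ lies between positive absolute constants.

Level $l$, $1\le l\le L$, has an affine function $z_l$ and $J+2$ affine functions $\zeta_{l0},\dots,\zeta_{lJ},\zeta_{l*}$ called *walls*. The elements of $\mathbf y$ are the $\zeta_{l0}$ and $\zeta_{l1}$. The other functions are defined from level $L$ back to level 1. Let $F_{L+1}^i=0$ for $0\le i\le3$. Once level $l$ is defined, let

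$$F_l^0=z_l,\qquad F_l^1=z_l+\rho_{l-1}\Big(\frac{\zeta_{lJ}}{M^2}+\frac{\zeta_{l*}}{M^3}\Big),\qquad F_l^2=F_l^3=-\sum_{h\ge l}(\zeta_{h0}+\zeta_{h1}).$$

The subscript $l$ is omitted when only one level is involved. Wall $j$ has weight $q_j=Q_l$ if $j$ is odd and less than $J$. All other walls have weight 1. Let

$$b_j=r\rho\sum_{i<j}q_i+F_{l+1}^{\,j\bmod4},\qquad\kappa=\Big(\sum_{i=0}^{J-2}\rho^i\Big)^{-1},\qquad\sigma=\sum_{i=1}^{J-1}\rho^{-i}.$$

Then $z,\zeta_2,\dots,\zeta_J,\zeta_*$ are defined in succession by

$$z=b_j+\rho\zeta_j-\zeta_{j+1},\quad0\le j<J,\qquad z=b_J-\kappa\zeta_J-\zeta_*.\tag{14}$$

Repeated substitution gives

$$\zeta_1=\sum_{i=1}^{j-1}\rho^{-i}(z-b_i)+\rho^{1-j}\zeta_j,\qquad1\le j\le J.\tag{15}$$

Because $\rho^{1-J}=\sigma\kappa$, the case $j=J$ yields

$$\zeta_1+\sigma\zeta_*=\sum_{i=1}^{J-1}\rho^{-i}(b_J-b_i).\tag{16}$$

A *corner* is a pair of consecutive walls in the cyclic order $0,1,\dots,J,*$. Corner $j$ is the pair that begins with wall $j$. A *basis* consists of one corner from each level. By Equations 14 and 16, the $p$ walls of any basis are affine coordinates on $R^p$.

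**Lemma 4.** *(a) If all walls of levels $h\ge l$ are at least $-1$, then $z_l$, the walls of level $l$, and the $F_l^i$ have absolute value at most $Q_{l-1}$.*

*(b) If all walls of a basis lie in $[-1,M^3]$, then every other wall $\zeta$, with weight $q$, satisfies $\zeta\ge qr/2$.*

*Proof.* Both parts use induction from level $L$ to level 1.

For (a), the induction hypothesis gives $|b_j|\le Y=\rho_L^2Q_l$. Equation 16 gives $\zeta_1\le Y$ and $\zeta_*\le3Y$. The first and last parts of Equation 14 give $|z|\le3Y$ and $\zeta_0\le Y$. The remaining parts give $\zeta_j\le\rho^JY$. All stated quantities are thus at most $\rho_L^{J+4}Q_l$ in absolute value.

For (b), the walls of levels $h>l$ are at least $-1$ by induction. Part (a) for odd $j$, and the definition of the $F^i_{l+1}$ for even $j$, show that

$$b_{j+1}-b_j\ge(r-1)\rho q_j.$$

Let $X=M^3$. At corner $j\le J$, $|z-b_j|\le2\rho X$. For $i=j-1,\dots,0$ in turn,

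$$\rho\zeta_i=z-b_i+\zeta_{i+1}\ge(r-1)\rho q_i-2\rho X-1.$$

For $i=j+2,\dots,J$ in turn,

$$\zeta_i=\rho\zeta_{i-1}+b_{i-1}-z\ge(r-1)\rho q_{i-2}-3\rho X,$$

and $q_{i-2}\ge q_i$. If $j<J$, then

$$\zeta_1\le\sum_{i=1}^{J-1}\rho^{-i}(b_{J-1}-b_i+2\rho X)+X.$$

This inequality is immediate for $j=0$ and follows from Equation 15 otherwise. Equation 16 then gives $\zeta_*\ge b_J-b_{J-1}-3\rho X$. These bounds suffice, for $X=o(r)$.

At corner $*$, Equation 16 gives $\zeta_1\ge(r-1)Q_l-X$. In addition, $z-b_i\le z-b_0\le\rho X$. Hence $\zeta_{i+1}\ge\rho(\zeta_i-X)\ge\zeta_i$ for $1\le i<J$. $\square$

In the coordinates of a basis, write

$$z_1=\text{constant}-\sum_j\mu_j\zeta_j,$$

and call $\mu_j$ the *multiplier* of basic wall $j$. When Equations 14 and 16 are solved, each level enlarges coefficients by a factor of at most $\rho_L^{O(J)}$. An integer $Z=\rho_L^{O(JL)}$ can therefore be chosen that exceeds $nM$, $Q_0$, every $\rho_l/\kappa_l$, and the sum of the absolute coefficients of $z_1$ or of any wall in any basis. Note that $\log Z=o(M)$.

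### The Path

The path is defined by a recursive *run*. A run of level $l$ starts with all levels $h\ge l$ at corner 0. For $j=0,\dots,J-1$, it performs the following operations. All congruences are modulo 4.

1. If $j\equiv0$ and $l<L$, it performs a run of level $l+1$.
2. If $j\equiv2$ and $l<L$, it makes two *return moves*. These take level $l+1$ from corner $J$ to corner $*$ and then to corner 0.
3. It makes a *forward move*, which takes level $l$ from corner $j$ to corner $j+1$.

The run ends with level $l$ at corner $J$ and all levels $h>l$ at corner 0. The path is one run of level 1. It contains $v^{l-1}$ runs of level $l$, so its number of moves is greater than $v^L$ and at most $12v^L=o(M)$.

In each move, one wall leaves the basis and one enters. A wall that enters in a return move is *parked* until the next run of its level begins. In a forward move of level $l<L$ with $j\equiv1$, walls $J$ and $*$ of level $l+1$ become *released*. They remain so until they leave the basis.

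The multipliers follow from Equations 14 and 16. In a forward move from corner $j$ of level $l$, the leaving wall has multiplier $-\rho_l$. The walls that stay in the basis are of four kinds.

- Parked walls have multiplier 1 before the move.
- The two walls of a level $h<l$ have multipliers $(-\rho_h,1)$ before and after the move. The first has weight 1.
- Wall $j+1$ of level $l$ has multiplier 1 before the move and $-\rho_l$ or $\kappa_l$ after it.
- If $l<L$ and $j\equiv0$ or $1$, walls $J$ and $*$ of level $l+1$ stay. Both have weight 1.

For the last kind, the pairs of multipliers under $F^0_{l+1}$, $F^1_{l+1}$, and $F^2_{l+1}$ are

$$(\kappa,1),\qquad\Big(\kappa-\frac{\rho_l}{M^2},\,1-\frac{\rho_l}{M^3}\Big),\qquad\Big(-\frac\kappa\rho,\,-\sigma-\frac{1+\sigma}\rho\Big),$$

where $\kappa$, $\rho$, and $\sigma$ belong to level $l+1$.

In the two return moves, the leaving walls have multipliers $-\kappa/\rho$ and $-\sigma$. Both are at most $-1/Z$. In every move, the entering wall has multiplier 1 in the new basis. For the first return move, this holds because Equation 16 makes $\zeta_1$ independent of $\zeta_0$ at corner $*$.

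### The Likelihoods

For the Poisson model, let $\xi=0$ and

$$g=z_1-\sum_{\text{walls}}qe^{-\zeta/q}.$$

In the last basis of the path, one multiplier is $\kappa_1$ and the others are 1. Up to a constant, $f=g/\kappa_1$ is therefore a Poisson log likelihood. Its predictors are $\log(q/\kappa_1)-\zeta/q$. Its counts are the integers $\mu q/\kappa_1$ on the last basis and 0 elsewhere.

For the logit model, let $\xi=Z^{-6}$. Each wall supplies one failure with logit $\log(\xi q)-\zeta/q$, and there is one success with logit $\xi z_1-r$. Up to a constant, the log likelihood is $f=\xi g$, where

$$g=z_1-\xi^{-1}\sum_{\text{walls}}\log(1+\xi qe^{-\zeta/q})-\xi^{-1}\log(1+e^{\xi z_1-r}).$$

By Lemma 4, the set on which all walls are at least $-1$ is nonempty and bounded. Some wall thus tends to $-\infty$ along every ray, so that each model has a unique maximizer.

The covariates have the common denominator $Z^6Q_1\prod_l\kappa_l^{-1}$. At $\mathbf y=\mathbf 0$, all walls lie in $[0,Z]$. After $\mathbf y$ is rescaled, both models have size

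$$B=O(\log Z)=O(L^3v\log v)=O(p^2n\log n),$$

and $B$ may be taken so that $2^{-B}<Z^{-6}$.

To bound $G$ in the logit case, express $z_1$ in the last basis. For $0<\mu\le1$, the function $-\mu\zeta-\xi^{-1}\log(1+\xi qe^{-\zeta/q})$ increases for $\zeta\le-q$ and is at most $q$ for $\zeta\ge-q$. Hence $\sup g-g(\mathbf 0)=O(nZ)$, and $G\le1$.

### Proof of Theorem 2

The iterates for $f$ and $g$ are the same. Suppose that the walls of a basis lie in $[-1,M^3]$. By Lemma 4, the other walls and the last logit term contribute at most $e^{-r/3}$ to the first and second derivatives of $g$ in the basic coordinates.

Without these terms, $g$ is separable. For a basic wall, let

$$\chi=1+\xi qe^{-\zeta/q},\qquad\nu=e^{-\zeta/q}/\chi.$$

The first derivative in this coordinate is $\nu-\mu$. The negative second derivative is $\nu/(q\chi)\ge e^{-M^3}/(4Z)$. Because $r=M^4$, the rate of change of a basic wall along the Newton-Raphson direction is

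$$\dot\zeta=q\chi(1-\mu\chi e^{\zeta/q})+O(e^{-r/4}).\tag{17}$$

In particular, $\dot\zeta=O(|\zeta|+Z^{-4})$ if $\mu=1$ and $|\zeta|\le1$.

The claim is that the following conditions hold at $\mathbf y_t$ for the basis reached after $t$ moves.

- Released walls satisfy $\zeta_J\asymp M^2$ and $\zeta_*\asymp M$.
- Parked walls satisfy $|\zeta|\le Z^{-2}$.
- All other basic walls satisfy $|\zeta|\le1$.

Call $Z^{-2}$ and 1 the *tolerances* of the last two classes. Initially, all basic walls are 0. It will be shown that a wall enters within $O(1/M)$ times its tolerance of 0. Unless it is being released, it changes by no more than that order in each later move while it stays. Since there are $o(M)$ moves, the accumulated errors are a vanishing fraction of the tolerances, and the claim follows by induction.

*The line search.* Let the next move replace wall $i$ by wall $k$, and let $\mu_j^+$ denote the new multipliers. Define

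$$U=|\mu_i|\dot\zeta_i,\qquad V=1+\sum_{j\text{ staying}}(1+|\mu_j|+|\mu_j^+|)|\dot\zeta_j|.$$

Comparison of the two expressions for $z_1$ gives $\dot\zeta_k=-U+O(V)$.

At a point of the search line where $|\zeta_k|\le1$ and the staying walls lie in $[-1,M^3]$, Lemma 4 applies to the new basis. The derivative of $g$ along the line is then

$$(\nu_k-1)\dot\zeta_k+O(V).$$

Suppose that the staying walls lie in this range whenever $|\zeta_k|\le1$, and that a number $\theta$ in $[Z^{-3},1]$ satisfies

$$q_kV=o(\theta U).\tag{18}$$

The derivative is then positive where $\zeta_k=\theta$ and negative where $\zeta_k=-\theta$. By concavity, the exact search ends with $|\zeta_k|\le\theta$.

*Forward moves.* At corner $j$ of level $l$, Equation 17 gives $U\asymp q_j\rho_l^2$. The staying walls have the following rates.

- Parked walls have rate $O(Z^{-2})$.
- The first wall of a level $h<l$ has rate $O(\rho_h)$.
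- Walls being released have positive rates of exact order $\rho_l/M^2$ and $\rho_l/M^3$.
- All others have rate $O(1)$.

The list of multipliers, with the bound $|\mu^+|\le Z$ for parked walls, gives

$$V=O(\rho_{l-1}^2+\rho_l^2/M^4+\rho_l+p)=O(\rho_l^2/M^2).$$

The entering wall starts at $b_{j+1}-b_j+O(\rho_l)\asymp r\rho_lq_j$. It therefore lies in $[-1,1]$ only for step lengths $\alpha\asymp r/\rho_l$.

Now $r/\rho_l\le r\rho_{l-1}/\rho_l=1/M$. At these step lengths, the walls being released reach values of exact order $M^2$ and $M$. Every other staying wall changes by $O(1/M)$ times its tolerance. The weight of the entering wall is at most $q_j$, so that Equation 18 holds with $\theta=1/M$.

*Return moves.* The leaving wall is released. Thus $\zeta_i$ is at least a constant multiple of $M$, and every other basic wall is at most $\zeta_i/2$. Equation 17 gives

$$U^{-1}=O(Z^2e^{-\zeta_i}),\qquad V=O(Z^4e^{\zeta_i/2}).$$

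Because $\log Z=o(M)$, it follows that $V/U=o(Z^{-4})$. The entering wall starts at a value no greater than $Z$, so the relevant step lengths are $O(Z/U)$. Each staying wall changes by $o(Z^{-3})$, and Equation 18 holds with $\theta=Z^{-3}$. The induction is complete.

The iterates therefore follow the entire path, which has more than $v^L$ moves. In the last move, $z_1$ increases by an amount of exact order $r\rho_1$, while the other terms of $g$ change by $O(p)$. Every earlier iterate thus satisfies $\sup g-g(\mathbf y_t)>1$. Multiplication by $1/\kappa_1$ gives (a), and multiplication by $\xi$ gives (b). $\square$

## Implications for Algorithm Selection

Under the assumptions of Theorem 1, and with $G$ polynomially bounded, an ordinary line search makes the Newton-Raphson iteration count polynomial in each fixed dimension. No trust region, regularization, or knowledge of the conditioning is needed. For a fixed Poisson design without offsets, the count from a zero start is bounded by a power of the logarithm of the total frequency. This holds at any fixed accuracy, however unbalanced the table may be, provided that the estimate exists. The quality of the search enters only through $\eta$, and Theorem 2 shows that perfect searches do not change the order of the degree.

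The bounds describe worst cases, and the examples use extreme offsets. The best constant in the exponent is not determined here. Theorem 1 also does not cover data for which no estimate exists, or simple step halving, which need not satisfy the first inequality in Equation 4.

## References

Amenta, N., & Ziegler, G. M. (1999). Deformed products and maximal shadows of polytopes. *Contemporary Mathematics*, *223*, 57–90.

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, *4*, 384–414.

Ben-Tal, A., & Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra and Its Applications*, *139*, 165–170.

Doikov, N. (2023). *Minimizing quasi-self-concordant functions by gradient regularization of Newton method*. arXiv:2308.14742.

Goldstein, A. A. (1965). On steepest descent. *SIAM Journal on Control*, *3*, 147–151.

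Haberman, S. J. (n.d.). *Maximization algorithms with imperfect line searches* [Manuscript]. Haberman Statistics.

Haberman, S. J. (1974). *The analysis of frequency data*. University of Chicago Press.

Jarre, F., & Toint, P. L. (2016). Simple examples for the failure of Newton's method with line search for strictly convex minimization. *Mathematical Programming*, *158*, 23–34.

Karimireddy, S. P., Stich, S. U., & Jaggi, M. (2018). *Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients*. arXiv:1806.00413.

Klee, V., & Minty, G. J. (1972). How good is the simplex algorithm? In O. Shisha (Ed.), *Inequalities III* (pp. 159–175). Academic Press.

Nesterov, Y., & Nemirovskii, A. (1994). *Interior-point polynomial algorithms in convex programming*. SIAM.

Shea, B., & Schmidt, M. (2024). *Greedy Newton: Newton's method with exact line search*. arXiv:2401.06809.

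Sun, T., & Tran-Dinh, Q. (2019). Generalized self-concordant functions: A recipe for Newton-type methods. *Mathematical Programming*, *178*, 145–213.

Wolfe, P. (1969). Convergence conditions for ascent methods. *SIAM Review*, *11*, 226–235.

Wolfe, P. (1971). Convergence conditions for ascent methods. II: Some corrections. *SIAM Review*, *13*, 185–188.
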